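\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A direct proof of null controllability]{A Direct Proof of Null Controllability for Populations with Age, Size and Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simpor\'e and Biccari proved the null controllability of a linear population model with age, size and spatial diffusion, by a control localized in all three variables. They assume that young individuals are infertile and that the control region satisfies a geometric condition. We give a short constructive proof of their theorem. A null control of the heat equation is applied first to the initial cohorts and then to their offspring. The offspring disappear before they can reproduce, so no adjoint system and no fixed point are needed. Our control time is never longer than theirs, and under the geometric condition it is the best threshold valid for all admissible fertility rates. For their second, oblique, control region we show that the announced time can be too short, and we give a valid time when the control starts before the fertile age.
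\end{abstract}

\maketitle

\section{Introduction and main results}

Two individuals of the same age may differ in size, and hence in their chances of surviving and reproducing. The models surveyed by Webb \cite{Webb} account for this through a density $y(x,a,s,t)$, where $x\in\Omega$ is the position, $a\in(0,A)$ the age, $s\in(0,S)$ the size and $t\in(0,T)$ the time. We study the controlled model of Simpor\'e and Biccari \cite{SB}:
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t y+\partial_a y+\partial_s y-\Delta y+\mu(a,s)y=mu,\\
&\partial_\nu y=0\quad\text{for }x\in\partial\Omega,\\
&y(x,0,s,t)=\int_0^A\!\!\int_0^S\beta(a,\hat s,s)\,y(x,a,\hat s,t)\,d\hat s\,da,\\
&y(x,a,0,t)=0,\qquad y(x,a,s,0)=y_0(x,a,s).
\end{aligned}
\right.
\end{equation}
Here $\Omega\subset\mathbb R^n$ is a bounded connected open set with smooth boundary, $u$ is the control, and $m$ is the indicator function of the control region. The initial state $y_0$ belongs to $K=L^2(\Omega\times(0,A)\times(0,S))$.

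We use the following hypotheses on the mortality $\mu$ and the fertility $\beta$.
\begin{itemize}
\item[$(H_1)$] $\mu(a,s)=\mu_1(a)+\mu_2(s)$, with $0\le\mu_1\in L^1_{\rm loc}([0,A))$ and $0\le\mu_2\in L^1_{\rm loc}([0,S))$.
\item[$(H_2)$] $\beta$ is continuous and nonnegative on $[0,A]\times[0,S]^2$.
\item[$(H_3)$] $\beta(a,\hat s,s)=0$ for $a<\hat a$, where $\hat a\in(0,A)$.
\item[$(H_4)$] $\beta(a,\hat s,s)=0$ for $s>s_e$, where $s_e\in(0,S)$.
\end{itemize}
In \cite{SB} the integrals of $\mu_1$ and $\mu_2$ are also required to diverge. We allow this but do not need it.

Let $\omega\subset\Omega$ be open and nonempty, $0\le a_1<a_2\le A$, $0\le s_1<s_2\le S$ and $a_0\in[a_1,\hat a]$. The two control regions are $Q_i=\omega\times R_i$, with
\[
R_1=(a_1,a_2)\times(s_1,s_2),\qquad
R_2=\{(a,s)\in(a_1,a_2)\times(0,S):\ -a_0<s-a<s_e\}.
\]

\begin{definition}
System \eqref{sys} is \emph{null controllable from $Q$ in time $T$} if, with $m=\mathbf 1_Q$, for every $y_0\in K$ there is $u\in L^2(Q\times(0,T))$ such that $y(\cdot,\cdot,\cdot,T)=0$ almost everywhere.
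\end{definition}

Set
\begin{gather*}
T_0=\max\{s_1,S-s_2\},\quad T_1=\max\{a_1+S-s_2,\,s_1\},\quad T_2=\max\{A-a_2+s_1,\,S-s_2\},\\
T_*=\min\{T_1,S\}+\min\{T_2,S\}.
\end{gather*}

\begin{theorem}\label{main}
Assume $(H_1)$--$(H_3)$ and
\begin{equation}\label{geom}
T_1<\min\{a_2,\hat a\}.
\end{equation}
Then \eqref{sys} is null controllable from $Q_1$ in every time $T>T_*$.

In particular, if $T_0<\min\{a_2-a_1,\hat a-a_1\}$, then \eqref{sys} is null controllable from $Q_1$ in every time $T>A-a_2+T_1+T_0$.
\end{theorem}

The second assertion is the main theorem of Simpor\'e and Biccari \cite[Theorem 1.1]{SB}. It follows from the first because $T_1\le a_1+T_0$ and $T_2\le A-a_2+T_0$. The latter inequality is strict when $a_2<A$ and $s_1<S-s_2$.

The next two results are complements. The proof of Theorem \ref{main} does not use them.

\begin{theorem}\label{oblique}
Assume $(H_1)$--$(H_4)$ and $a_1<\hat a$. Then \eqref{sys} is null controllable from $Q_2$ in every time $T>a_1+\max\{A-a_0,\,A-a_2,\,S-s_e\}$.
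\end{theorem}

\begin{theorem}\label{sharp}
Fix $\hat a\in(0,A)$, and assume $(H_1)$ and \eqref{geom}. For each $T\in(0,T_*)$ there is a fertility $\beta$ satisfying $(H_2)$ and $(H_3)$ for which \eqref{sys} is not null controllable from $Q_1$ in time $T$.
\end{theorem}

\begin{remark}
For the region $Q_2$, \cite[Theorem 1.2]{SB} announces the threshold $\max\{S-s_e,A-a_0+a_1\}$. We do not recover this threshold in general, and Section \ref{counter} gives a counterexample to it. It agrees with ours when $a_0\le a_2$ and $S-s_e\le A-a_0$.
\end{remark}

Let us place the argument among earlier works. For models with age and diffusion, Ainseba and Ani\c ta \cite{AA1,AA2} obtained controllability results by Carleman estimates and a Banach fixed point. The idea of prescribing the births and controlling a parabolic equation on each characteristic comes from their work. Without diffusion, Hegoburu, Magal and Tucsnak \cite{HMT} constructed controls directly. Olive \cite{Olive} has recently treated an age-structured transport equation with further nonlocal terms by compactness and uniqueness.

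Maity, Tucsnak and Zuazua \cite{MTZ1,MTZ2} developed a dual method, in which observability inequalities are applied along the characteristics of the adjoint system. The proof in \cite{SB} follows that method. So does the later paper of Simpor\'e \cite{Sim}, which allows a variable growth rate (not considered here) and already relaxes the geometric condition to \eqref{geom}, with the time $A-a_2+T_1+T_0$. Section I.3 of \cite{Sim} also explains this time heuristically, as the lifetime of a parent plus that of its offspring when everyone who enters the control region is removed at once. That explanation is the closest antecedent of our proof.

The contributions of the present paper are as follows.
\begin{itemize}
\item We turn the count of two generations into a complete proof. The control is the sum of two terms, each given by a formula involving one fixed control operator of the heat equation.
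\item The proof in \cite{SB} needs the adjoint system, an estimate of its trace at age zero, two partial observability inequalities drawn from \cite{MTZ2}, and a splitting with an energy estimate (Propositions 2.1, 2.2, 3.1 and 3.3--3.5 there). We need none of these. The only control result we quote is the classical one for the heat equation, which \cite{SB} also uses.
\item The geometry reduces to three short cases, and these yield the threshold $T_*$, which is optimal in the sense of Theorem \ref{sharp}.
\end{itemize}

Section 2 recalls what a solution is. Section 3 constructs the control and proves Theorems \ref{main} and \ref{oblique}. Section 4 contains the lower bounds on the time, and Section 5 some comments and open questions.

\section{The population model along its characteristics}

Let $H=L^2(\Omega)$, and let $e^{r\Delta}$ be the Neumann heat semigroup, which consists of contractions of $H$. We omit $x$ and regard $L^2(\omega)$ as a subspace of $H$. Put $D=[0,A)\times[0,S)$, so that $K=L^2(D;H)$. For $p=(a,s)\in D$ write
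\[
p+r=(a+r,s+r),\qquad \ell(p)=\min\{A-a,S-s\},\qquad
\pi_p(r)=\exp\Big(-\int_0^r\mu(p+\lambda)\,d\lambda\Big).
\]
By $(H_1)$, we have $0<\pi_p(r)\le\pi_p(\lambda)\le1$ for $0\le\lambda\le r<\ell(p)$.

The \emph{cohort} starting from $p$ at time $t_0$ is the characteristic $(p+r,t_0+r)$, $0\le r<\ell(p)$. Along it, the first two lines of \eqref{sys} form a heat equation with mortality. With right-hand side $f$ and starting value $\phi\in H$, the solution is
\begin{equation}\label{char}
y(p+r,t_0+r)=\pi_p(r)\Big(e^{r\Delta}\phi+\int_0^r e^{(r-\lambda)\Delta}\,\frac{f(p+\lambda,t_0+\lambda)}{\pi_p(\lambda)}\,d\lambda\Big).
\end{equation}
Suppose that the density of births $b(s,t)$ is prescribed. There are three kinds of cohorts:
\begin{itemize}
\item the \emph{initial} cohorts, with $t_0=0$ and $\phi=y_0(p)$;
\item the \emph{newborn} cohorts, with $p=(0,s)$, $t_0>0$ and $\phi=b(s,t_0)$;
\item those with $p=(a,0)$, $t_0>0$ and $\phi=0$.
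\end{itemize}
For each $t$, almost every point of $D\times\{t\}$ lies on exactly one of them. Thus \eqref{char} defines a function $Y(y_0,b,f)$, linear in $(y_0,b,f)$. By contractivity and Minkowski's inequality, for every $t\ge0$,
\begin{equation}\label{bound}
\|Y(y_0,b,f)(t)\|_K\le\|y_0\|_K+\|b\|_{L^2((0,S)\times(0,t);H)}+\int_0^t\|f(\lambda)\|_K\,d\lambda .
\end{equation}
The birth law is given by the bounded operator
\[
\mathcal F:K\to L^2(0,S;H),\qquad(\mathcal F\varphi)(s)=\int_D\beta(p,s)\varphi(p)\,dp .
\]

\begin{definition}
A solution of \eqref{sys} is a function $y\in L^2(0,T;K)$ such that
\begin{equation}\label{sol}
y=Y(y_0,\mathcal Fy,mu).
\end{equation}
The right-hand side defines $y(t)\in K$ for every $t\in[0,T]$.
\end{definition}

There is exactly one solution. Indeed, by $(H_3)$ the value of $\mathcal FY(y_0,b,mu)$ at time $t$ involves $b$ only up to time $t-\hat a$. Hence the equation $b=\mathcal FY(y_0,b,mu)$ determines $b$ successively on $(0,\hat a)$, $(\hat a,2\hat a)$, and so on, and $b$ is square integrable by \eqref{bound}.

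This is the solution used in \cite{SB}. For $u=0$, \eqref{sol} is the formula that defines the population semigroup $\mathbf U$ in \cite[Section 2]{SB}. For general $u$, Fubini's theorem shows that $\mathbf U(t)y_0+\int_0^t\mathbf U(t-\lambda)mu(\lambda)\,d\lambda$ satisfies \eqref{sol}.

\section{A null control in two generations}

We recall the null controllability of the Neumann heat equation; see Fursikov and Imanuvilov \cite{FI}, or \cite{FGGP}.

\begin{proposition}\label{heat}
For every $\varepsilon>0$ there is a bounded linear operator $N:H\to L^2(0,\varepsilon;L^2(\omega))$ such that
\[
e^{\varepsilon\Delta}\psi+\int_0^\varepsilon e^{(\varepsilon-\lambda)\Delta}(N\psi)(\lambda)\,d\lambda=0\qquad(\psi\in H).
\]
\end{proposition}

Linearity is obtained, as usual, by taking the null control of least norm.

Consider a control region $\omega\times R$, with $R\subset(0,A)\times(0,S)$ open. Fix $\varepsilon>0$ and a continuous \emph{waiting time} $\tau:D\to[0,\infty)$. Call $p\in D$ \emph{treated} if $p+r\in R$ for all $r\in(\tau(p),\tau(p)+\varepsilon)$. The treated points form a Borel set. Define
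\[
d(p)=\begin{cases}\tau(p)+\varepsilon&\text{if $p$ is treated},\\ \ell(p)&\text{otherwise}.\end{cases}
\]
Note that $d(p)\le\ell(p)\le S$. Under our control, a cohort starting from $p$ will last at most $d(p)$ units of time.

\begin{proposition}\label{two}
Assume $(H_1)$--$(H_3)$. Let $0<\theta_1\le\hat a$ and $\theta_2>0$ be such that
\begin{itemize}
\item[(a)] for every $p=(a,s)\in D$, either $a+d(p)\le\theta_1$ or $d(p)\le\theta_2$;
\item[(b)] $d(0,s)\le\theta_1$ for almost every $s$ such that $\beta(\cdot,\cdot,s)\not\equiv0$.
\end{itemize}
Put $\bar\theta_i=\min\{\theta_i,S\}$. Then \eqref{sys} is null controllable from $\omega\times R$ in every time $T\ge\bar\theta_1+\bar\theta_2$.
\end{proposition}

\begin{proof}
\textbf{Step 1: one cohort.} On a cohort starting from $p$ with value $\phi$, use the control
\[
v_p[\phi](r)=\begin{cases}\pi_p(r)\,\big(Ne^{\tau(p)\Delta}\phi\big)(r-\tau(p))&\text{if $p$ is treated and }0<r-\tau(p)<\varepsilon,\\ 0&\text{otherwise}.\end{cases}
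\]
It acts only in $\omega\times R$, and its $L^2$ norm is at most $\|N\|\,\|\phi\|_H$. If $p$ is treated, Proposition \ref{heat} with $\psi=e^{\tau(p)\Delta}\phi$ shows that the bracket in \eqref{char} vanishes for $r\ge\tau(p)+\varepsilon$. So, treated or not,
\begin{equation}\label{dead}
\text{the solution along the cohort vanishes unless } r<d(p).
\end{equation}

\textbf{Step 2: the initial population.} Set
\[
u^0(p+r,r)=v_p[y_0(p)](r),\qquad y^0=Y(y_0,0,u^0),\qquad b=\mathcal Fy^0,
\]
with $u^0=0$ outside the initial cohorts. The function $p\mapsto Ne^{\tau(p)\Delta}y_0(p)$ defines an element of $L^2(D\times(0,\varepsilon);L^2(\omega))$, and the shears $(p,r)\mapsto(p,r+\tau(p))$ and $(p,r)\mapsto(p+r,r)$ preserve measure. Hence $u^0$ is measurable and $\|u^0\|_{L^2}\le\|N\|\,\|y_0\|_K$.

The function $y^0$ is carried by the initial cohorts, and by \eqref{dead} we have $y^0(p+t,t)=0$ unless $t<d(p)$. Since $d(p)\le\max\{\bar\theta_1,\bar\theta_2\}\le T$ by (a), we get $y^0(T)=0$. Moreover, if $t<d(p)$ and $a+t\ge\hat a$, then the first alternative in (a) fails, so $t<\bar\theta_2$. By $(H_3)$, therefore, $b(\cdot,t)=0$ for $t\ge\bar\theta_2$. By \eqref{bound}, $b$ is square integrable.

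\textbf{Step 3: the offspring.} Set
\[
u^1\big((0,s)+r,\,t+r\big)=v_{(0,s)}[b(s,t)](r),\qquad y^1=Y(0,b,u^1),
\]
with $u^1=0$ outside the newborn cohorts. The map $(r,s,t)\mapsto(r,s+r,t+r)$ preserves measure, so as before $u^1$ is measurable and $\|u^1\|_{L^2}\le\|N\|\,\|b\|_{L^2}$.

The function $y^1$ is carried by the newborn cohorts with $b(s,t)\ne0$. By Step 2, (b) and \eqref{dead},
\[
y^1\big((0,s)+r,\,t+r\big)=0\quad\text{unless}\quad t<\bar\theta_2\ \text{ and }\ r<\bar\theta_1 .
\]
Hence $y^1(T)=0$. Also $y^1$ vanishes at all ages $r\ge\hat a$, so $\mathcal Fy^1=0$.

Finally, let $u=u^0+u^1$ and $y=y^0+y^1$. Then $mu=u$ and $\mathcal Fy=\mathcal Fy^0=b$, so
\[
y=Y(y_0,b,u)=Y(y_0,\mathcal Fy,mu).
\]
Thus $y$ is the solution of \eqref{sys} with control $u$, and $y(T)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Choose $\varepsilon>0$ with
\[
\varepsilon<s_2-s_1,\qquad T_1+\varepsilon<\min\{a_2,\hat a\},\qquad T_*+2\varepsilon\le T .
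\]
We apply Proposition \ref{two} with $R=R_1$, $\theta_i=T_i+\varepsilon$ and
\[
\tau=\tau(a,s)=\max\{a_1-a,\ s_1-s,\ 0\}.
\]
Then $\theta_1\le\hat a$ and $\bar\theta_1+\bar\theta_2\le T$. A point $p=(a,s)$ is treated, with $d=\tau+\varepsilon$, unless it is
\begin{align*}
\text{\emph{too old}:}&\quad a+\tau+\varepsilon>a_2,\quad\text{and then}\quad d\le A-a<A-a_2+\tau+\varepsilon,\\
\text{or \emph{too large}:}&\quad s+\tau+\varepsilon>s_2,\quad\text{and then}\quad d\le S-s<S-s_2+\tau+\varepsilon .
\end{align*}
There are three cases.
\begin{enumerate}
\item If $\tau=a_1-a$, then $p$ is not too old, so $a+d\le a_1+S-s_2+\varepsilon\le\theta_1$.
\item If $\tau=s_1-s$, then $p$ is not too large, so $d\le A-a_2+s_1+\varepsilon\le\theta_2$.
\item If $\tau=0$, then $d\le\max\{A-a_2,S-s_2\}+\varepsilon\le\theta_2$.
\end{enumerate}
This proves (a). When $a=0$, case (1) or case (2) applies. In case (1) we have $d\le\theta_1$. In case (2) we have $\tau+\varepsilon\le s_1+\varepsilon\le\theta_1<a_2$, so $p$ is not too old either, and $d=\tau+\varepsilon\le\theta_1$. This proves (b), and the theorem. \qed

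\subsection{Proof of Theorem \ref{oblique}}

Take $R=R_2$, $\tau=\max\{a_1-a,0\}$ and
\[
\theta_1=a_1+\varepsilon,\qquad\theta_2=\max\{A-a_0,A-a_2,S-s_e\}+\varepsilon,
\]
with $\varepsilon$ so small that $\theta_1<\min\{a_2,\hat a\}$ and $\theta_1+\theta_2\le T$. Let $p=(a,s)$.

If $s-a\ge s_e$, then $d\le S-s_e$. If $s-a\le-a_0$, then $d\le A-a_0$. If $a+\tau+\varepsilon>a_2$, then $\tau=0$ and $d<A-a_2+\varepsilon$. In each of these cases $d\le\theta_2$.

In the remaining case, since $s-a$ is constant along a cohort, $p$ is treated unless $s+\tau+\varepsilon>S$. Either way $d\le\tau+\varepsilon$. So $a+d\le\theta_1$ if $a\le a_1$, and $d\le\varepsilon\le\theta_2$ otherwise. This proves (a). The points $(0,s)$ with $0<s<s_e$ belong to this last case, so (b) follows from $(H_4)$. Proposition \ref{two} applies. \qed

\section{Lower bounds on the control time}

Both lower bounds come from a parent and a child who never meet the control region. Let $R\subset(0,A)\times(0,S)$ be open and $m=\mathbf 1_{\omega\times R}$.

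\begin{lemma}\label{obst}
Assume $(H_1)$. Let $t_1,t_2>0$, $p\in(0,A)\times(0,S)$ and $\sigma\in(0,S)$. Suppose that the segments $p+[0,t_2]$ and $(0,\sigma)+[0,t_1]$ lie in $D\setminus\overline R$, and that the point $q=p+t_2$ has age greater than $\hat a$. Let $h\in C([0,S])$ be nonnegative, with $h(\sigma)>0$. Then there is a fertility $\beta(a,\hat s,s)=\chi(a,\hat s)h(s)$ satisfying $(H_2)$ and $(H_3)$ for which no control steers $y_0\equiv1$ to zero at time $T=t_1+t_2$.
\end{lemma}

\begin{proof}
Segments close to the two given ones also avoid $\overline R$, and $e^{r\Delta}1=1$. By \eqref{char}, whatever $\beta$ and $u$ are, $y(q',t)=\pi_{q'-t}(t)>0$ for almost every $(q',t)$ in a fixed neighbourhood $V\times J$ of $(q,t_2)$. We may suppose that all ages in $V$ exceed $\hat a$.

Take $\chi\ge0$ continuous and supported in $V$, with $\chi(q)>0$. For $(s,t)$ near $(\sigma,t_2)$, the density of births $b=\mathcal Fy$ is then positive and independent of $x$. Using \eqref{char} again, we find
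\[
y(a,s,T)=\pi_{(0,s-a)}(a)\,b(s-a,T-a)>0
\]
for almost every $(a,s)$ near $(t_1,\sigma+t_1)$.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

Suppose first that $T_1,T_2>0$, and write $T=t_1+t_2$ with $0<t_i<\min\{T_i,S\}$. By \eqref{geom}, both $T_1$ and $T_2$ are less than $A$. For small $\delta>0$, we choose the segments as follows.
\begin{itemize}
\item If $t_2<S-s_2$, take $p=(A-t_2-\delta,S-t_2-\delta)$. Then $s>s_2$ along the first segment. Otherwise $t_2<A-a_2+s_1$, and we take $p=(A-t_2-\delta,\delta)$. Then $a-s>a_2-s_1$ along it.
\item If $t_1<s_1$, take $\sigma=\delta$. Then $s<s_1$ along the second segment. Otherwise $t_1<a_1+S-s_2$, and we take $\sigma=S-t_1-\delta$. Then $s-a>s_2-a_1$ along it.
\end{itemize}
Both segments lie in $D\setminus\overline{R_1}$, and $q$ has age $A-\delta>\hat a$. Lemma \ref{obst}, with $h=1$, gives the result.

If one of $T_1,T_2$ is zero, the construction for the other index, with $t_i=T$, gives a segment of duration $T$ in $D\setminus\overline{R_1}$. The initial cohorts close to it are not affected by the control up to time $T$. So $y(T)\ne0$ for $y_0\equiv1$, whatever $\beta$ and $u$ are. \qed

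\subsection{A counterexample for the oblique region}\label{counter}

Take $A=S=10$, $s_e=1$, $a_1=2$, $a_0=3$, $a_2=\hat a=4$ and $\mu=(10-a)^{-1}+(10-s)^{-1}$. The threshold announced in \cite[Theorem 1.2]{SB} equals $9$. Apply Lemma \ref{obst} with $R=R_2$ and
\[
p=(0.1,\,1.2),\qquad t_2=8.5,\qquad \sigma=0.5,\qquad t_1=1.5,\qquad h(s)=\max\{1-s,0\}.
\]
The first segment satisfies $s-a=1.1>s_e$ and ends at $(8.6,\,9.7)$. The second satisfies $a<a_1$. The resulting $\beta$ satisfies $(H_2)$--$(H_4)$, yet \eqref{sys} is not null controllable from $Q_2$ in time $10$. For these data Theorem \ref{oblique} requires $T>11$.

\section{Further comments and open problems}

\subsection{The role of the heat equation}
The connectedness and smoothness of $\Omega$, and the openness of $\omega$, are used only through Proposition \ref{heat}. That proposition is the dual form of the heat observability inequality quoted in \cite[Proposition 3.2]{SB}. Theorems \ref{main} and \ref{oblique} therefore hold for every pair $(\Omega,\omega)$ for which this inequality holds.

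Conversely, this input cannot be avoided, since it is contained in \cite[Theorem 1.1]{SB}. Take $\beta=0$ and $R_1=(0,A)\times(0,S)$, so that the threshold is zero. Let $y_0=\psi(x)$ and $0<T<\min\{A,S\}$. By \eqref{char}, for almost every $p$ with $\ell(p)>T$, a null control $u$ of \eqref{sys} yields the null control $r\mapsto u(p+r,r)/\pi_p(r)$ of the heat equation in time $T$.

\subsection{Questions not treated here}
\begin{itemize}
\item \textbf{The minimal time.} The fertility in Theorem \ref{sharp} is allowed to depend on $T$. We do not determine the minimal time for a given $\beta$, nor what happens at $T=T_*$.
\item \textbf{Positivity.} Our controls need not keep the state nonnegative. We do not revisit the constrained problem between steady states studied in \cite[Section 4]{SB}.
\end{itemize}

\section{Conclusion}

Under $(H_1)$--$(H_3)$ and \eqref{geom}, every newborn cohort can be removed, or leaves the model by itself, before it becomes fertile. The renewal condition then acts only once, and null controllability from $Q_1$ follows from two applications of the same heat control. The threshold $T_*$ is the time during which the initial population can still give birth, plus the time needed for the last newborns to disappear.

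\end{document}
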